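\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\bm 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}[1]{\bigskip\noindent\textit{Proof of #1:}\ }
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}\ }
\newcommand{\done}{\hfill$\Box$}
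\allowdisplaybreaks

\begin{document}

\title{\textbf{\Large Detecting Second Moment Changes in Sensor-Type Data with Arbitrary Filters: Gaussian Approximation and the Price of Kurtosis}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} Changes in the covariance matrices of $K$ high-dimensional sensor streams are commonly sought in projections of the data. When dimension and projection vectors are unrestricted, a projection is a linear process with an arbitrary filter. We show that a CUSUM statistic of logarithmic band energies has a Gaussian approximation, at a polynomial rate, uniformly over \emph{all} square-summable filters. The innovations need $4+\delta$ moments and no density, and the samples may be dependent and recorded at different rates. If the kurtosis of the innovations is at most $\kappa$, the resulting tests keep their level over the whole class. They behave like tests computed from the unobserved innovations, even under strong long memory. Their critical values exceed the Gaussian ones by the factor $\sqrt{(\kappa-1)/2}$. We prove that this factor is exact and that no estimate of the kurtosis can replace it. The reason is that a filter can hide the kurtosis: certain mixtures of moving averages are contiguous to Gaussian white noise, while their CUSUM of squares retains its non-Gaussian variance.}

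\section{INTRODUCTION}

This article asks how much must be known about a system of sensors in order to test whether the second moments of its output have changed. We work in the setting of Mause and Steland (2020). At each of $K$ locations, $d_T$ sensors pass an unobserved sequence of independent innovations through linear filters. The outputs $\bm Y_{T,j,i}$ are recorded on $[0,T]$ at a rate depending on the location $j$, and inference is based on projections $\bm v'\bm Y_{T,j,i}$.

Building on Steland and von Sachs (2017), Mause and Steland (2020) obtain cumulated sum (CUSUM) tests that are valid however fast $d_T$ grows. They require filter coefficients that decay faster than $l^{-3/4}$, $\ell_1$-bounded projection vectors, and long-run variances that stay away from zero and can be estimated. They also require independent samples, and remark that this is hard to relax. These conditions keep a projection as well behaved as a single sensor. Without them the dimension matters a great deal. The sensors $Y_i^{(\nu)}=2^{-\nu}\eps_{i-\nu}$, $0\le\nu<d_T$, have geometrically decaying coefficients, yet their projections are all moving averages of order less than $d_T$. Bounding the norm of $\bm v$ does not help a standardized statistic, which is scale invariant. A test that is valid for every projection in every dimension must therefore be valid uniformly over all linear filters.

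Existing results do not reach this class. Bours and Steland (2021) admit multivariate innovations, Mies and Steland (2022, 2023) treat nonlinear and nonstationary series, and Zhai, Kolar and Wu (2026) allow long memory, each under a decay condition on the dependence. For sample covariances such a condition is unavoidable, because their limit is not Gaussian once the memory parameter exceeds $1/4$, see Horv\'ath and Kokoszka (2008). Frequency domain tests, such as those of Picard (1985), Paparoditis (2009) and Casini and Perron (2021), impose regularity on the spectrum. There are also negative results. Long-run variance estimation is ill-posed over large classes, and the usual tests based on it can have size one, see P\"otscher (2002) and Preinerstorfer and P\"otscher (2016). Bickel and B\"uhlmann (1997) show that non-Gaussian linear processes can imitate very general series.

For Gaussian data there is a natural way out: disjoint frequency bands are independent, whatever the spectrum. For other innovation laws this independence fails at leading order. The covariances between bands add up to a term as large as the variance, and its form depends on the phase of the filter, which the spectrum does not reveal. We determine the consequences.

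\begin{itemize}
\item[(a)] A CUSUM statistic of logarithmic band energies is approximately Gaussian, uniformly over all square-summable filters (Theorem \ref{th:approx}). If the innovations have kurtosis at most $\kappa$, its covariance matrix is at most $(\kappa-1)/2$ times a matrix that can be estimated uniformly. This yields tests whose level holds for all dimensions and all projections, and for dependent samples (Theorem \ref{th:level}).
\item[(b)] The statistic removes the unknown filter. For a wide class, which includes all stationary fractional ARIMA filters, it equals the CUSUM of the squared innovations up to $o_P(1)$. For an innovation law with kurtosis $\kappa$, the test attains the power bound of an observer who sees the innovations (Theorems \ref{th:oracle} and \ref{th:power}).
\item[(c)] The factor $(\kappa-1)/2$ is exact and cannot be learned from the data (Theorem \ref{th:hide} and Corollary \ref{co:sharp}). In particular, \emph{every} test that is efficient for Gaussian white noise exceeds its level on non-Gaussian linear processes. If no bound $\kappa$ is available, the detection rate $T^{-1/2}$ can still be kept (Corollary \ref{co:free}).
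\end{itemize}

Several ingredients are classical. Logarithms of local spectra were used to test stationarity by Priestley and Subba Rao (1969), and their average over frequencies estimates the logarithm of the innovation variance, see Hannan and Nicholls (1977). Cumulating over both time and frequency goes back to Picard (1985), and the near normality of narrow band outputs was quantified by Mallows (1967). Closest to Theorem \ref{th:approx} are the limit theorems for nonlinear functionals of the periodogram of Fay and Soulier (2001) and Fay, Moulines and Soulier (2002). They exhibit a kurtosis term, but rest on Edgeworth expansions for i.i.d.\ data and a reduction to that case for sufficiently regular filters. No such reduction is available here. The construction behind (c) uses rare large innovations, as do Bickel and B\"uhlmann (1997), and is analyzed by the truncated second moment method, see Ingster and Suslina (2003).

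Section 2 describes the model. Section 3 contains the approximations and the result on hidden kurtosis, and Section 4 turns them into statements about tests. All proofs are collected in Section 5.

\section{MODEL AND MAIN ASSUMPTIONS}

Let $K$ and the sampling frequencies $\omega_1,\dots,\omega_K\in\mathbb N$ be fixed. Any rational frequencies take this form after a change of the time unit. For $T\in\mathbb N$ we observe
\[
X_{j,i}=\bm v_{T,j}'\bm Y_{T,j,i},\qquad i=1,\dots,N_j=\omega_jT,\quad j=1,\dots,K,
\]
with arbitrary nonrandom vectors $\bm v_{T,j}$. The system is driven by independent innovations $\eps_l$, $l=(t,a)\in\LL=\Z\times\mathbb N$, where $t$ is time and $a$ labels the input channel. The law of $\eps_{(t,a)}$ does not depend on $t$. For fixed $\kappa\ge3$ and $\delta\in(0,1]$ we assume
\begin{equation}\label{moments}
E\eps_l=0,\qquad E\eps_l^2=1,\qquad E\eps_l^4\le\kappa,\qquad E|\eps_l|^{4+\delta}\le T^{\delta/5}.
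\end{equation}
The last condition is a Lyapunov condition for the squares. Every fixed law with $4+\delta$ moments satisfies it for large $T$. In the absence of a change,
\begin{equation}\label{model}
X_{j,i}=\sum_{l\in\LL}c_{j,i}(l)\eps_l,\qquad c_{j,i}\in\ell_2(\LL),\qquad c_{j,i+\omega_j}(t+1,a)=c_{j,i}(t,a),\qquad i\in\Z,
\end{equation}
where not all coefficients vanish. Let $\PP_T(\kappa)$ be the set of all laws given by \eqref{moments} and \eqref{model}. Nothing else is assumed about the coefficients, and they may vary freely with $T$.

Samples may share input channels and are then dependent. In particular, one sample may be listed twice, with the vectors $\bm v+\bm w$ and $\bm v-\bm w$. A change in a bilinear form $\bm v'\bm\Sigma\bm w$ changes the variance of one of these two series. Since our bounds are uniform, vectors estimated from an independent learning sample are covered by conditioning.

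When discussing power we use the original sensor model
\begin{equation}\label{simple}
X_{j,i}=\sum_{l\ge0}c_{j,l}\,\eps_{j,i-l},
\end{equation}
with $K$ independent i.i.d.\ sequences satisfying \eqref{moments}, and with laws and filters not depending on $T$. It arises from \eqref{model} by reserving $\omega_j$ channels for sample $j$. A filter $c$ with transfer function $\hat c(\theta)=\sum_lc_le^{-\ii l\theta}$ is called \emph{regular} if, for some $a>0$,
\begin{equation}\label{regular}
\sum_{l>k}c_l^2=O(k^{-a}),\qquad \mathrm{Leb}\{\theta\in[0,\pi]:|\hat c(\theta)|\le t\}=O(t^a),
\end{equation}
as $k\to\infty$ and $t\to0$. All stationary causal ARMA and fractional ARIMA filters are regular, including non-invertible ones and those with memory parameter in $[1/4,1/2)$. Regularity plays no role in the results on the level.

\section{ASYMPTOTICS}

\subsection{The Logarithmic CUSUM Statistic}

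Choose integers $m=m_T$ and $R=R_T$ with $\log T\le m=T^{o(1)}$ and $2\le R=m^{o(1)}$, and put
\[
B=\lfloor T/m^5\rfloor,\quad L=m^3B,\quad n=\lfloor(T-2L)/R\rfloor,\quad (B_j,L_j,n_j)=\omega_j\cdot(B,L,n).
\]
These choices are made for the proofs and are not tuned for small samples. For sample $j$, divide $[0,\pi]$ into the bands $I_{j,\nu}=[\pi(\nu-1)/B_j,\pi\nu/B_j]$, $\nu\le B_j$. Let $I_{j,\nu}^\circ$ be $I_{j,\nu}$ shortened by $\pi/(mB_j)$ at both ends, and define the band-pass outputs
\[
Z_{j,\nu}(i)=\sum_{|k|\le L_j}h_{j,\nu}(k)X_{j,i-k},\qquad
h_{j,\nu}(k)=\exp\Big(-\frac{k^2}{2m^4B_j^2}\Big)\frac1{2\pi}\int_{I_{j,\nu}^\circ}e^{\ii k\theta}\,d\theta .
\]
For $r=1,\dots,R$ and a floor $\eta>0$, the energy in the $r$th time block and its logarithm are
\[
A_{j,\nu,r}=\frac{2B_j}{n_j}\sum_{i=L_j+(r-1)n_j+1}^{L_j+rn_j}|Z_{j,\nu}(i)|^2,\qquad y_{j,\nu,r}=\log(A_{j,\nu,r}+\eta).
\]
Our statistic is the vector $S\in\R^p$, $p=KR^2$, with coordinates
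\begin{equation}\label{statistic}
S_j(u,x)=\frac{\sqrt{N_j}}{B_jR}\sum_{\nu\le xB_j}\ \sum_{r=1}^R\big(\one\{r\le uR\}-u\big)\,y_{j,\nu,r},\qquad u,x\in\{1/R,\dots,1\}.
\end{equation}

Dependence between samples with different rates is handled by grouping bands that are aliases of each other. We say that $\nu$ belongs to \emph{class} $b\in\{1,\dots,B\}$ if $\nu\equiv b$ or $\nu\equiv1-b$ modulo $2B$. Let $\xi_b\in\R^p$ collect the terms of \eqref{statistic} from class $b$, so that $S=\sum_b\xi_b$, and put
\[
\hat V=\sum_{b=1}^B\xi_b\xi_b'.
\]
Finally, let $\hat\gamma=\sum_jN_j^{-1}\sum_{i=1}^{N_j}X_{j,i}^2$ and $\gamma=E\hat\gamma$. A nonrandom floor is \emph{admissible} if
\[
T^{-6}\le e^{m^2/2}\eta/\gamma\le T^4.
\]
Thus $\eta/\gamma$ is smaller than any power of $1/T$.

\subsection{Approximations for Arbitrary Filters}

We write $|\cdot|$ for Euclidean norms and $\preceq$ for the positive semidefinite order.

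\begin{theorem}\label{th:approx}
There is $\vartheta>0$ such that the following holds for all large $T$, every law in $\PP_T(\kappa)$ and every admissible $\eta$. There are nonrandom covariance matrices $\Gamma$ and $V$ with
\begin{equation}\label{domination}
\Gamma\preceq\frac{\kappa-1}{2}\,V
\end{equation}
and, on an extended probability space, a vector $G\sim\NN(0,\Gamma)$ such that
\[
P\big(|S-G|+|\hat V-V|>T^{-\vartheta}\big)\le T^{-\vartheta}.
\]
\end{theorem}

\begin{remark}
The proof gives $\Gamma=V+\sum_l(E\eps_l^4-3)h_lh_l'$, where $V$ and the vectors $h_l$ depend only on the filters and on $\eta$. The second term is the dependence between bands, which $\hat V$ ignores. The innovations may be discrete, so that $A_{j,\nu,r}$ need not have a density near the singularity of the logarithm.
\end{remark}

\subsection{Approximation by the CUSUM of the Innovations}

For a sequence $z=(z_i)$, write
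\[
\CC_N[z](u)=\frac1{\sqrt N}\sum_{i=1}^N\big(\one\{i\le uN\}-u\big)(z_i^2-1),\qquad u\in[0,1].
\]

\begin{theorem}\label{th:oracle}
Assume model \eqref{simple} with regular filters, and let $\eta$ be admissible. Then, for some $\vartheta>0$,
\[
\max_{j,u}\big|S_j(u,1)-\CC_{N_j}[\eps_j](u)\big|+|\hat V-V_0|=O_P(m^{-\vartheta}),
\]
where $V_0$ has the entries $2\cdot\one\{j=j'\}(u\wedge u'-uu')(x\wedge x')$.
\end{theorem}

\subsection{Hidden Kurtosis}

One would like to replace the bound $\kappa$ in \eqref{domination} by an estimate. The next theorem shows that this is impossible. Here and below, $\overline B,\overline B_1,\overline B_2,\dots$ are independent Brownian bridges.

\begin{theorem}\label{th:hide}
Let $K=\omega_1=1$, $\kappa>3$ and $P_T=\NN(0,I_T)$. For every $\beta\in(0,1/2)$ and all large $T$ there is a finite mixture $Q_T$ of laws in $\PP_T(\kappa)$ with the following properties.
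\begin{itemize}
\item[(i)] Each component is a finite causal moving average of one i.i.d.\ sequence, whose kurtosis tends to $\kappa$.
\item[(ii)] $Q_T$ is contiguous with respect to $P_T$: if $P_T(E_T)\to0$, then $Q_T(E_T)\to0$.
\item[(iii)] One can couple $X\sim Q_T$ with a process $W_T$ whose finite-dimensional laws converge to those of $\sqrt{\kappa-1}\,\overline B$, in such a way that for all $u$ and $t>0$
\[
\limsup_{T\to\infty}P\big(|\CC_T[X](u)-W_T(u)|>t\big)\le C(\kappa)\,t^{-2}\beta\log(1/\beta).
\]
\end{itemize}
\end{theorem}

By (ii), any estimator of the innovation kurtosis that is consistent for Gaussian white noise tends to $3$ under $Q_T$ as well. By (iii), the CUSUM of squares nevertheless fluctuates almost as it would for kurtosis $\kappa$.

\section{CHANGE-POINT TESTS}

The null hypothesis is that the law of the data lies in $\PP_T(\kappa)$. Let $\Psi$ be a seminorm on $\R^p$ with $\Psi(z)\le C|z|$ for a constant $C$. The analogues of the sum of squares statistic and the pooled statistic of Mause and Steland (2020) are
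\[
\Psi_{\rm ssq}(S)=\Big(\sum_{j=1}^K\max_{u,x}S_j(u,x)^2\Big)^{1/2},\qquad
\Psi_{\rm pool}(S)=\max_{(u_j,x_j)_j}\Big|\sum_{j=1}^K\Big(\frac{N_j}{\sum_kN_k}\Big)^{1/2}S_j(u_j,x_j)\Big|.
\]
Let $t_\alpha(V)$ be the $(1-\alpha)$-quantile of $\Psi(G)$ for $G\sim\NN(0,V)$. One simulates $t_\alpha(\hat V)$ by multiplying the $\xi_b$ by independent standard normal variables. As $\gamma$ is unknown, we use the set of at most four floors
\[
\HH=\big\{e^{-m^2/2}T^{2k}:\ k\in\Z,\ T^{-4}\hat\gamma\le T^{2k}\le T^2\hat\gamma\big\}.
\]
The test rejects if $\hat\gamma>0$ and
\begin{equation}\label{test}
\Psi(S)>\sqrt{\frac{\kappa-1}{2}}\;t_\alpha(\hat V)+\frac1m\qquad\text{for every }\eta\in\HH.
\end{equation}

\begin{theorem}\label{th:level}
For some $\vartheta>0$ and all large $T$, the test \eqref{test} satisfies
\[
\sup_{P\in\PP_T(\kappa)}P(\text{rejection})\le\alpha+T^{-\vartheta}.
\]
\end{theorem}

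We next consider changes in the innovation variances and in the coefficients. For the former, fix $\tau_j\in(0,1)$ and $\Delta=(\Delta_1,\dots,\Delta_K)\ne0$, and rescale the innovations in \eqref{simple} so that
\begin{equation}\label{local}
\Var(\eps_{j,i})=1+\frac{\Delta_j}{\sqrt{N_j}}\big(\tau_j-\one\{i\le\tau_jN_j\}\big),\qquad 1\le i\le N_j .
\end{equation}
Each sample has its own change point, and the samples with $\Delta_j=0$ are unaffected. Let $F_\kappa$ be the symmetric law under which $\eps^2$ is gamma distributed with mean $1$ and variance $\kappa-1$. It has kurtosis $\kappa$, and $F_3=\NN(0,1)$. We write $z_\alpha$ for the upper $\alpha$-quantile of $\NN(0,1)$.

\begin{theorem}\label{th:power}
Let $R\to\infty$ and let all filters be regular.
\begin{itemize}
\item[(i)] Let the standardized innovations have law $F_\kappa$, and assume \eqref{local}. With $\Psi(S)^2=\sum_j\max_uS_j(u,1)^2$, the power tends to
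\[
P\Big(\sum_{j=1}^K\sup_u\Big(\overline B_j(u)+\frac{\Delta_j(u\wedge\tau_j-u\tau_j)}{\sqrt{\kappa-1}}\Big)^2>k_\alpha\Big),
\]
where $k_\alpha$ is the $(1-\alpha)$-quantile of $\sum_j\sup_u\overline B_j(u)^2$. With $\Psi(S)=|\sum_j\Delta_jS_j(\lceil R\tau_j\rceil/R,1)|$, it tends to
\begin{equation}\label{bound}
P\big(|\NN(D,1)|>z_{\alpha/2}\big),\qquad D^2=\sum_{j=1}^K\frac{\Delta_j^2\tau_j(1-\tau_j)}{\kappa-1}.
\end{equation}
No test of asymptotic level $\alpha$ at the single null law $\Delta=0$ has a larger limiting average power at $\pm\Delta$, even if it observes the innovations.
\item[(ii)] Suppose that in \eqref{simple} the filter $c_j$ is replaced by $\tilde c_j$ for $i>\tau_jN_j$, and that for some $j$ the two filters have different spectral densities. This holds in particular if the variance changes. Then the test with $\Psi_{\rm ssq}$ rejects with probability tending to one.
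\end{itemize}
\end{theorem}

For Gaussian white noise, the first test in (i) asymptotically compares $\sup_u|\CC_T[X](u)|$ with a quantile of $\sqrt{\kappa-1}\sup_u|\overline B(u)|$, although the factor $\sqrt2$ would be correct for these data. No procedure can lower that threshold and keep its level.

\begin{corollary}\label{co:sharp}
Let $K=\omega_1=1$, $\kappa>3$, $U\subset[0,1]$ and $t>0$. Let $\varphi_T\in\{0,1\}$ be any tests with
\[
P_T\Big(\sup_{u\in U}|\CC_T[X](u)|>t,\ \varphi_T=0\Big)\to0 .
\]
Then
\[
\liminf_{T\to\infty}\sup_{P\in\PP_T(\kappa)}P(\varphi_T=1)\ \ge\ P\Big(\sqrt{\kappa-1}\,\sup_{u\in U}|\overline B(u)|>t\Big).
\]
In particular, suppose that $\varphi_T$ has asymptotic level $\alpha$ under $P_T$ and, for Gaussian white noise, attains the Gaussian case of the bound \eqref{bound} at one pair $\pm\Delta$. Then its asymptotic size over $\PP_T(\kappa)$ is at least
\[
P\Big(|\NN(0,1)|>z_{\alpha/2}\sqrt{2/(\kappa-1)}\Big)>\alpha .
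\]
\end{corollary}

For $\alpha=0.05$ and $\kappa=9$ the last bound is about $0.33$, and it tends to one as $\kappa\to\infty$. The corollary determines the smallest possible CUSUM threshold and excludes Gaussian efficiency. It does not determine the largest power at Gaussian data among all tests valid on $\PP_T(\kappa)$, which we leave open.

Knowledge of $\kappa$ is needed for the constant but not for the rate. Take $R=4$, fix a sample $j$, and let
\[
D_r=\frac{\sqrt{N_j}}{B_j}\sum_{\nu\le B_j}(y_{j,\nu,r+1}-y_{j,\nu,r}),\qquad r=1,2,3.
\]

\begin{corollary}\label{co:free}
Reject if $\hat\gamma>0$ and $\max_r|D_r|>(5z_{\alpha/12}/\alpha)(\min_r|D_r|+1/m)$ for every $\eta\in\HH$. For every $\kappa$, this test has asymptotic size at most $\alpha$ over $\PP_T(\kappa)$. Under the alternatives of Theorem \ref{th:power}(i), its limiting power tends to one as $|\Delta_j|\to\infty$.
\end{corollary}

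\section{PROOFS}

Throughout, $T$ is large, $g=(g_l)$ is i.i.d.\ standard normal, $\|\cdot\|_q$ is the $L_q$ norm, and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. The constants $C$ and $\vartheta>0$ may change from line to line. Until the end of the proof of Theorem \ref{th:approx} they depend only on $K,\omega_j,\kappa,\delta$. Put $\rho=T^{-\vartheta_0}$ and write $a\lesssim b$ for $a\le C(m/\rho)^Cb$. We fix $\vartheta_0>0$ so small that, in the finitely many estimates below, the hidden factor is at most $T^{\delta/40}$.

Let $P_b$ be the orthogonal projection of $\ell_2(\LL)$ onto the sequences whose Fourier transform in $t$ is supported by
\[
J_b=\{\theta:\pi(b-1)/B\le|\theta|\le\pi b/B\}.
\]
The $P_b$ are mutually orthogonal, and $|P_be_l|^2=1/B$ for each unit vector $e_l$. In the first two lemmas, $\Lambda_b$ are linear maps from $\ell_2(\LL)$ to Euclidean spaces with $\Lambda_b=\Lambda_bP_b$ and $\|\Lambda_b\|_\HS\lesssim1$. For a random sequence $x$, the vector $\Lambda_bx$ is an $L_2$-convergent series. The numbers $w_{b,l}=|\Lambda_be_l|^2$ satisfy
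\begin{equation}\label{weights}
w_{b,l}\lesssim1/B,\qquad\sum_lw_{b,l}\lesssim1,\qquad\sum_bw_{b,l}\lesssim1 .
\end{equation}
We write $x^l$ for $x$ with its $l$th coordinate set to zero, and $q=2+\delta/2$. Derivatives are measured in operator norm.

\begin{lemma}\label{le:sum}
Let $x$ have independent coordinates satisfying \eqref{moments}. Let $H(x)=\sum_bf_b(\Lambda_bx)$, where the derivatives of $f_b$ of orders $1,2,3$ are bounded by $u_b$, and let $U^2=\sum_bu_b^2$. Then
\[
E|H(x)-EH(g)|^2\lesssim U^2,\qquad E|H(x)-EH(g)|^q\lesssim T^{\delta/5}U^q .
\]
\end{lemma}

\noindent\textit{Proof:} Replacing the $x_l$ by the $g_l$ one at a time gives
\[
|EH(x)-EH(g)|\le C\sum_bu_b\sum_lw_{b,l}^{3/2}\lesssim B^{-1/2}\sum_bu_b\le U.
\]
The gradient $\nabla H=\sum_b\Lambda_b'\nabla f_b$ is a sum of orthogonal vectors, so $|\nabla H|\lesssim U$ everywhere. Moreover $|\partial_l^2H|\le k_l:=\sum_bu_bw_{b,l}$, and $\sum_lk_l^2\lesssim U^2$ by \eqref{weights} and the Cauchy--Schwarz inequality.

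Enumerate $\LL$ and let $E_l$ be the conditional expectation given $x_1,\dots,x_l$. Expanding $H$ and $\partial_lH$ about $x^l$ yields
\[
(E_l-E_{l-1})H(x)=x_ld_l+r_l,\qquad d_l=E_{l-1}\partial_lH(x),\qquad |r_l|\le C(1+x_l^2)k_l .
\]
Both $x_ld_l$ and $r_l$ are martingale differences. Let $s\in\{2,q\}$. We use the martingale inequalities of Rosenthal and Burkholder, and the dual form of Doob's inequality, $\|\sum E_{l-1}Y_l\|_{s/2}\le C\|\sum Y_l\|_{s/2}$ for $Y_l\ge0$, see Burkholder (1973). As $E|x_l|^s\le\kappa$, they give
\[
\Big\|\sum_lx_ld_l\Big\|_s^2\le C\Big\|\sum_lE_{l-1}(\partial_lH)^2\Big\|_{s/2}\lesssim U^2,\qquad
\Big\|\sum_lr_l\Big\|_s^2\le C\sum_lk_l^2\|1+x_l^2\|_s^2 .
\]
The assertions now follow from \eqref{moments}, since $2q=4+\delta$. \done

\bigskip
The next lemma is the central step. A direct replacement of $\eps$ by $g$ must fail, because the kurtosis survives in the limit. We therefore separate a linear form in the $\eps_l^2-1$ and replace the pairs $(\eps_l,\eps_l^2-1)$.

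\begin{lemma}\label{le:inv}
Let $F(x)=B^{-1/2}\sum_bf_b(\Lambda_bx)$, where the $f_b$ are even $\R^p$-valued functions whose derivatives of orders $1,\dots,6$ are $\lesssim1$. Let $a_l\in\R^p$ satisfy $|a_l|\lesssim B^{-1/2}$ and $\sum_l|a_l|\lesssim B^{1/2}$, and put
\[
W(x)=F(x)-EF(g)+\sum_la_l(x_l^2-1).
\]
There is a covariance matrix $\Gamma\preceq\frac{\kappa-1}2\Cov W(g)$ such that, for $G\sim\NN(0,\Gamma)$ and every $\Phi:\R^p\to\R$ whose derivatives of orders $1,2,3$ are bounded by one,
\[
|E\Phi(W(\eps))-E\Phi(G)|\lesssim T^{-\delta/20}.
\]
\end{lemma}

\noindent\textit{Proof:} In this proof $O(\cdot)$ refers to $\lesssim$. Put $w_l=\sum_bw_{b,l}+\sqrt B|a_l|$ and $h_l=\frac12E\partial_l^2F(g)$. Then $w_l\lesssim1$, $\sum_lw_l\lesssim B$, and by \eqref{weights}
\begin{equation}\label{pointwise}
|\partial_l^kF|\lesssim w_lB^{(1-k)/2},\qquad k=2,3,4 .
\end{equation}
Apply Lemma \ref{le:sum} to the odd function $\partial_lF$, with $u_b\lesssim(w_{b,l}/B)^{1/2}$, and to $\partial_l^2F$, with $u_b\lesssim w_{b,l}B^{-1/2}$. Passing from $x$ to $x^l$ by \eqref{pointwise}, we obtain, for every $x$ as in that lemma,
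\begin{equation}\label{averages}
E|\partial_lF(x^l)|^2\lesssim\frac{w_l}B,\quad
E|\partial_lF(x^l)|^q\lesssim T^{\delta/5}\Big(\frac{w_l}B\Big)^{q/2},\quad
E|\partial_l^2F(x^l)-2h_l|^2\lesssim\frac{w_l}{B^2}.
\end{equation}

\step{Step 1: Replacement.}
Let $(g_l,\tilde g_l)$ be independent centered Gaussian pairs with the covariance matrices of $(\eps_l,\eps_l^2-1)$, and define
\[
\widetilde W(x,y)=F(x)-EF(g)-\sum_lh_l(x_l^2-1)+\sum_l(h_l+a_l)y_l .
\]
Then $W(\eps)=\widetilde W(\eps,\eps^2-1)$. Fix a finite set $\LL_0\subset\LL$. Independently for $l\in\LL_0$, let $(x_l,y_l)$ be $(\eps_l,\eps_l^2-1)$ with probability $s$ and the Gaussian pair otherwise. Outside $\LL_0$ use the Gaussian pairs. The derivative of $E\Phi(\widetilde W)$ in $s$ is the sum over $l\in\LL_0$ of the differences of $E\Phi(\widetilde W^l+\Delta_l)$ between the two choices of the $l$th pair. Here $\widetilde W^l$ is the value at $x_l=y_l=0$, and
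\[
\Delta_l=\Big[x_l\partial_lF(x^l)+(h_l+a_l)y_l\Big]+\Big[x_l^2\big(\tfrac12\partial_l^2F(x^l)-h_l\big)+r_l\Big].
\]
By \eqref{pointwise}, the Taylor remainder satisfies
\[
r_l=\tfrac16x_l^3\partial_l^3F(x^l)+O(x_l^4w_lB^{-3/2}),\qquad |r_l|\lesssim w_lB^{-1/2}x_l^2\min(1,|x_l|B^{-1/2}).
\]
By \eqref{moments} and \eqref{averages}, the two brackets have $L_2$ norms $O((w_l/B)^{1/2})$ and $O((w_l/B)^{1/2}T^{-3\delta/20})$, and
\[
E|\Delta_l|^q\lesssim T^{\delta/5}(w_l/B)^{q/2}\lesssim(w_l/B)T^{-\delta/20}.
\]
Expand $\Phi$ about $\widetilde W^l$ to second order, with remainder at most $C|\Delta_l|^q$. Given the other pairs, the first bracket has the same first and second moments under both choices, and $x_l^2$ has mean one under both. Hence the derivative equals
\begin{equation}\label{third}
\frac16\sum_{l\in\LL_0}E\eps_l^3\;E\big[\nabla\Phi(\widetilde W^l)\cdot\partial_l^3F(x^l)\big]+O(T^{-\delta/20}).
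\end{equation}
This sum has to be estimated as a whole. Replacing $(\widetilde W^l,x^l)$ by $(\widetilde W,x)$ changes it by
\[
O\Big(\sum_l\big(E|\Delta_l|\,w_lB^{-1}+w_lB^{-3/2}\big)\Big)=O(B^{-1/2}).
\]
The function $H=\sum_{l\in\LL_0}(E\eps_l^3)\,\partial_l^3F$ is odd and has the form required in Lemma \ref{le:sum}, with $u_b\lesssim B^{-1/2}\sum_lw_{b,l}^{3/2}\lesssim1/B$. Thus $E|H(x)|\lesssim B^{-1/2}$, and \eqref{third} is $O(T^{-\delta/20})$. Integrating over $s$ and letting $\LL_0\uparrow\LL$ gives
\[
|E\Phi(W(\eps))-E\Phi(\widetilde W(g,\tilde g))|\lesssim T^{-\delta/20}.
\]

\step{Step 2: The Gaussian functional.}
Write $\tilde g_l$ as a linear combination of $g_l$ and a new standard normal variable. Then $\widetilde W(g,\tilde g)=M(\zeta)$ is a centered function of a standard normal sequence $\zeta$, and $E|\nabla M_i|^2\lesssim1$. The Hessian of $M_i$ consists of blocks acting on the orthogonal ranges of the $P_b$, plus a diagonal operator. Both have operator norm $O(B^{-1/2})$ everywhere.

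We follow the second order Poincar\'e argument of Chatterjee (2009). With an independent copy $\zeta^*$, put
\[
\tau_{ik}=\int_0^1\nabla M_i(\zeta)\cdot E^*\nabla M_k\big(s\zeta+\sqrt{1-s^2}\,\zeta^*\big)\,ds .
\]
Then $E\tau=\Gamma:=\Cov M$ and $|E\Phi(M)-E\Phi(G)|\le\frac12\sum_{i,k}(\Var\tau_{ik})^{1/2}$, see Nourdin and Peccati (2012, Theorem 6.1.2). The Gaussian Poincar\'e inequality gives $\Var\tau_{ik}\le E|\nabla\tau_{ik}|^2\lesssim1/B$.

\step{Step 3: The covariance.}
Let $W^\perp=F(g)-EF(g)-\sum_lh_l(g_l^2-1)$. Since $E[F(g)(g_l^2-1)]=2h_l$, this vector is uncorrelated with every $g_l^2-1$. Being even, it is also uncorrelated with every $\tilde g_l$. With $k_l=h_l+a_l$ we get
\[
\Gamma=\Cov W^\perp+\sum_l(E\eps_l^4-1)k_lk_l',\qquad\Cov W(g)=\Cov W^\perp+2\sum_lk_lk_l' .
\]
As $\kappa\ge3$, the bound on $\Gamma$ follows. \done

\bigskip
The third lemma deals with the singularity of the logarithm. Call $Q(x)=|\Lambda x|^2$ a \emph{normalized energy of class $b$} if $\Lambda=\Lambda P_b$, $\|\Lambda\|_\HS=1$ and
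\begin{equation}\label{laplace}
Ee^{-sQ(g)}\le(1+s)^{-1},\qquad s\ge0 .
\end{equation}

\begin{lemma}\label{le:laplace}
If $Q_1,Q_2$ are normalized energies of different classes and $0\le s_1,s_2\le B^{3/4}$, then
\[
Ee^{-s_1Q_1(\eps)}\le\frac C{1+s_1},\qquad
\big|\Cov\big(e^{-s_1Q_1(\eps)},e^{-s_2Q_2(\eps)}\big)\big|\le\frac C{B(1+s_1)(1+s_2)} .
\]
\end{lemma}

\noindent\textit{Proof:} Let $\Lambda^{(k)}$ be the map of $Q_k$ and put $a=\sum_{k=1}^2\sqrt{2s_k}\,(\Lambda^{(k)})'\zeta_k$, with independent standard normal vectors $\zeta_k$. Then $e^{-s_1Q_1(x)-s_2Q_2(x)}=E_\zeta\cos\langle a,x\rangle$. The vector $a$ lies in the sum of the ranges of two of the $P_b$, so $|a_l|\le|a|\sqrt{2/B}$. Also, $|a|^2$ has the law of $2s_1Q_1(g)+2s_2Q_2(g)$, and these two terms are independent.

Let $c_0=c_0(\kappa)$ be small. If $|a|^2\le c_0B$, then
\[
\log E_\eps e^{\ii\langle a,\eps\rangle}=-\frac{|a|^2}2-\frac\ii6\sum_la_l^3E\eps_l^3+O\Big(\frac{|a|^4}B\Big).
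\]
The cubic term is $O(|a|^3B^{-1/2})$ and purely imaginary, so only its square affects the real part. Hence
\[
\big|E_\eps\cos\langle a,\eps\rangle-e^{-|a|^2/2}\big|\le\frac CB(|a|^4+|a|^6)e^{-|a|^2/4}\le\frac CBe^{-|a|^2/8}.
\]
Since $Ee^{Q_k(g)/4}\le\sqrt2$, we have $P(|a|^2>c_0B)\le C\exp(-B^{1/4}/C)$. Averaging over $\zeta$ and using \eqref{laplace} yields
\[
\big|Ee^{-s_1Q_1(\eps)-s_2Q_2(\eps)}-Ee^{-s_1Q_1(g)}Ee^{-s_2Q_2(g)}\big|\le\frac C{B(1+s_1)(1+s_2)}.
\]
This bound and its special cases $s_1=0$ and $s_2=0$ prove the lemma. \done

\pf{Theorem \ref{th:approx}}

\step{Step 1: Removing the leakage.}
Without the restriction $|k|\le L_j$, the filter $h_{j,\nu}$ has the transfer function
\[
\theta\mapsto P\big(\theta+\zeta/(m^2B_j)\in I_{j,\nu}^\circ\bmod2\pi\big),\qquad\zeta\sim\NN(0,1).
\]
Let $H^0_{j,\nu}$ be this function multiplied by the indicator of $I_{j,\nu}$. By Gaussian tail bounds, the transfer function of the truncated filter differs from $H^0_{j,\nu}$ by at most $2me^{-m^2/2}$.

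By \eqref{model}, the Fourier transform $\sum_tc_{j,i}(t,\cdot)e^{\ii t\theta}$ is multiplied by $e^{\ii\theta}$ when $i$ increases by $\omega_j$. It can therefore be written as
\[
\sum_{k=0}^{\omega_j-1}e^{\ii\theta_ki}\psi_k(\theta),\qquad\theta_k=(\theta+2\pi k)/\omega_j,
\]
and $(2\pi)^{-1}\sum_k\int|\psi_k|^2$ is the average of $EX_{j,i}^2$ over a period, which is at most $\gamma$. A filter with bounded transfer function $H$ multiplies $\psi_k(\theta)$ by $H(\theta_k)$. Define $Z^0,A^0,y^0,S^0$ by using $H^0_{j,\nu}$ in place of the actual filter. Since $z\mapsto\log(|z|^2+\eta)$ has Lipschitz constant $\eta^{-1/2}$,
\[
\|y_{j,\nu,r}-y^0_{j,\nu,r}\|_2\le Cme^{-m^2/2}(B\gamma/\eta)^{1/2}\le T^Ce^{-m^2/4}.
\]
This is smaller than any power of $1/T$, so we may work with $y^0$.

The law of $A^0_{j,\nu,r}$ does not depend on $r$, for the innovations $\eps$ as well as for $g$. Let $\mu\le2B_j\gamma$ be its mean. Bands with $\mu=0$ do not contribute to $S^0$. For the others, $Q=A^0_{j,\nu,r}/\mu$ is a normalized energy of the class $b$ of $\nu$. Indeed, the coefficient sequences of the $Z^0_{j,\nu}(i)$ have Fourier support in $\omega_jI_{j,\nu}$ modulo $2\pi$, which is one half of $J_b$. Their real and imaginary parts thus lie in the range of $P_b$, and the sequences are orthogonal to each other's complex conjugates. For Gaussian innovations, $Z^0_{j,\nu}$ is consequently a circularly symmetric complex Gaussian process. So $Q(g)$ is a convex combination of independent standard exponential variables, which gives \eqref{laplace}.

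\step{Step 2: Smoothing the logarithm.}
Let $\eta'=\eta/\mu\ge e^{-m^2}$ and $d\sigma(s)=e^{-s\eta'}ds/s$. Then $\sigma([1,\infty))\le2m^2$. From $\log(1+Q/\eta')=\int_0^\infty(1-e^{-sQ})\,d\sigma$ we obtain
\[
y^0_{j,\nu,r}=\text{const}+f(Q)+r_0-r_1-r_2,
\]
where the constant does not depend on the block, $0\le r_0\le Q/B$, and
\[
f(Q)=\int_{1/B}^{1/\rho}(1-e^{-sQ})\,d\sigma,\qquad r_1=\int_{1/\rho}^{B^{3/4}}e^{-sQ}\,d\sigma,\qquad r_2=\int_{B^{3/4}}^\infty e^{-sQ}\,d\sigma .
\]
We have $r_1+r_2\le2m^2e^{-Q/\rho}$ and $r_2\le2m^2e^{-B^{3/4}Q}$. By Lemma \ref{le:laplace} and $EQ^2\le\kappa$,
\begin{equation}\label{rough}
E(r_0+r_1+r_2)^2\le Cm^4\rho,\qquad E(r_0+r_2)\le Cm^2B^{-3/4}.
\end{equation}
The same lemma shows that terms $r_1$ from different classes have covariance at most $C\rho^2/B$ in absolute value.

Let $F$ be the statistic \eqref{statistic} with $f(Q)$ in place of $y$. The weights in \eqref{statistic} are at most $m^CB^{-1/2}$, and they sum to zero over the blocks. Hence the constants cancel, and the contribution of each band to $F$, and to the sum of the terms $r_1$, is centered, under $\eps$ and under $g$. Bounding the latter sum in $L_2$ and the other remainders in $L_1$, we find
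\begin{equation}\label{smooth}
E|S^0-F(\eps)|\le m^C(\rho^{1/2}+B^{-1/4}).
\end{equation}

\step{Step 3: Conclusion.}
The function $z\mapsto f(|z|^2)$ is even and bounded by $Cm$, and its derivatives of orders up to six are bounded by $C\rho^{-3}$. Stack the maps of all energies of class $b$ into $\Lambda_b$. Then $F=B^{-1/2}\sum_bf_b(\Lambda_b\,\cdot)$ satisfies the assumptions of Lemma \ref{le:inv}, which we apply with $a_l=0$. Put $V=\Cov F(g)$. This gives \eqref{domination}.

For a Borel set $E\subset\R^p$ and $t\in(0,1)$, convolution with a product mollifier gives a function between the indicators of $E$ and of its $t$-neighborhood, with derivatives of orders $1,2,3$ at most $C(p/t)^3$. Take for $t$ a small power of $1/T$. Lemma \ref{le:inv} and \eqref{smooth} show that the Prokhorov distance between the law of $S$ and $\NN(0,\Gamma)$ is at most $T^{-\vartheta}$. The theorem of Strassen (1965) provides the coupling.

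Finally, \eqref{rough} and $|f_b|\le m^C$ give
\[
E\Big|\hat V-B^{-1}\sum_b(f_bf_b')(\Lambda_b\eps)\Big|\le m^C\rho^{1/2},
\]
where the prime denotes transposition. The vectors $f_b(\Lambda_bg)$ are independent and centered, so the Gaussian mean of the last sum is $V$. By Lemma \ref{le:sum} with $u_b\lesssim1/B$, the sum differs from $V$ by $\lesssim B^{-1/2}$ in $L_2$. \done

\pf{Theorem \ref{th:oracle}}
Constants may now depend on the filters. We first take Gaussian innovations. Fix $j$ and write $N,B,n$ for $N_j,B_j,n_j$. Different bands of $Z^0$ are independent, and \eqref{rough} gives $\|S^0-F(g)\|_2\le T^{-\vartheta}$. Suppose that we replace the logarithmic energies by other variables, the differences $d_{\nu,r}$ being independent in $\nu$ and identically distributed in $r$. Then a coordinate of the statistic changes in $L_2$ by at most
\begin{equation}\label{cost}
\frac{\sqrt N}B\Big(\sum_\nu\Var d_{\nu,1}\Big)^{1/2}.
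\end{equation}

\step{Step 1: Removing the filter.}
Truncate $c$ at lag $T^{1/3}$. The truncated transfer function has derivative $O(T^{1/2})$. By \eqref{regular} there are therefore $e>0$ and constants $\beta_\nu$ with $\sum_\nu\int_{I_\nu}|\hat c-\beta_\nu|^2\le T^{-8e}$. All but $O(BT^{-4e})$ bands have a mean square error of at most $T^{-4e}$. If such a band has $|\beta_\nu|<T^{-e}$, then $|\hat c|\le2T^{-e}$ on half of it. By \eqref{regular}, this happens for $O(BT^{-ae})$ bands. Call the remaining bands good.

Let $A^w$ be the energy $A^0$ computed from the innovations themselves, so that $EA^w=1-O(1/m)$. On a good band,
\[
E\big|(A^0+\eta)/|\beta_\nu|^2-A^w\big|\le CT^{-e}.
\]
By \eqref{laplace}, $EQ(g)^{-1/2}\le C$. Together with $|\log s-\log t|\le C|s-t|^{1/8}(s^{-1/8}+t^{-1/8})$, this gives
\begin{equation}\label{good}
\big\|y^0_{\nu,r}-\log|\beta_\nu|^2-\log A^w_{\nu,r}\big\|_2\le T^{-\vartheta}.
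\end{equation}
On every band, $y^0_{\nu,r}$ and $\log A^w_{\nu,r}$ have bounded variances, because $|\log(Q+\eta')-\log(1+\eta')|\le|\log Q|$. By \eqref{cost}, replacing $y^0$ by $\log A^w$ costs $O(T^{-\vartheta})$.

\step{Step 2: Linearization.}
Let $D_r$ be the projection on the $r$th time block, and identify transfer functions with convolution operators. Then
\[
Q=A^w/EA^w=(2B/n)|D_rH_\nu g|^2,\qquad H_\nu=H^0_\nu/\sqrt{EA^w},
\]
and $\Var Q\le C(B/n)^2\|D_rH_\nu\|_\HS^2\le CB/n$. We have $|\log Q-Q+1|\le C(Q-1)^2(1+Q^{-1/8})$. Since the moments of centered Gaussian quadratic forms are equivalent, this difference has $L_2$ norm $O(B/n)$. Replacing $\log Q$ by $Q$ thus costs $O(Rm^{-5/2})$.

Next replace $H_\nu$ by the projection $\Pi_\nu$ with transfer function $\one_{I_\nu}$. Both operators are bounded by $2$, and $\|D_r(H_\nu-\Pi_\nu)\|_\HS^2\le Cn/(mB)$. By \eqref{cost}, the cost is $O(\sqrt{R/m})$.

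Let $\Pi_{-\nu}$ belong to $-I_\nu$ and put $\Pi^x=\sum_{1\le|\nu|\le xB}\Pi_\nu$. The kernel of $\Pi_\nu$ is bounded by $\min(1/B,1/|k|)$. Therefore
\begin{align*}
\Big\|\Pi^xD_r\Pi^x-\sum_{1\le|\nu|\le xB}\Pi_\nu D_r\Pi_\nu\Big\|_\HS^2
&\le\sum_\nu\|D_r\Pi_\nu-\Pi_\nu D_r\|_\HS^2\\
&\le CB\sum_k\frac{\min(|k|,n)}{\max(B,|k|)^2}\le CB\log m .
\end{align*}
Also, the block boundaries differ from the points $rN/R$ by $O(N/m^2)$. Altogether, up to an $L_2$ error $O(m^{-\vartheta})$, the coordinate $(j,u,x)$ of $F(g)$ equals
\[
\frac1{\sqrt N}\sum_{i=1}^N\big(\one\{i\le uN\}-u\big)\big((\Pi^xg)_i^2-E(\Pi^xg)_i^2\big).
\]
For $x=1$ this is $\CC_N[g](u)$. We have $\Pi^x\Pi^{x'}=\Pi^{x\wedge x'}$, and the kernel of $\Pi^x$ is $O(1/|k|)$, with squares summing to $x+O(1/B)$. The covariances of these variables are hence those of $V_0$, up to $O(T^{-1/2})$. As $p=m^{o(1)}$, we get $|V-V_0|=O(m^{-\vartheta})$. By Theorem \ref{th:approx}, this proves the claim on $\hat V$ for all innovation laws.

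\step{Step 3: General innovations.}
Apply Lemma \ref{le:inv} to the coordinates of $F$ with $x=1$, choosing the $a_l$ so that $W=F-\CC$. We have just shown that $\Cov W(g)=O(m^{-\vartheta})$, so $\Gamma=O(m^{-\vartheta})$. As in Step 3 of the previous proof, $W(\eps)=O_P(m^{-\vartheta})$, and \eqref{smooth} completes the argument. \done

\pf{Theorem \ref{th:hide}}
This proof does not use the notation of Section 3.1. Constants may depend on $\kappa$ and, except in Step 2, on $\beta$.

\step{Step 1: Construction.}
Put
\[
\lambda=T^{2/9},\qquad p=\lambda/T,\qquad a^4=(\kappa-3)/p,\qquad\sigma^2=pa^2=O\big(\sqrt{\lambda/T}\big),
\]
and note that $\lambda^4/T\to0$. Let the $J_i$ be i.i.d., equal to $\pm a$ with probability $p/2$ each and to zero otherwise. We call $i$ a spike if $J_i\ne0$. Let $\eps_i=\sqrt{1-\sigma^2}\,g_i+J_i$. Then $E\eps_i^4=\kappa-3\sigma^4$ and $E|\eps_i|^{4+\delta}=O(T^{7\delta/36})$, so \eqref{moments} holds.

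Let $n=\lfloor\beta T\rfloor$ and let $\zeta_1,\dots,\zeta_n$ be independent random signs. Let $c^\circ$ be the filter whose transfer function equals $\zeta_b$ for $\pi(b-1)/n\le|\theta|<\pi b/n$, and put $c_k=(1-|k|/T)_+c_k^\circ$. The Fej\'er kernel is a probability density, so $|\hat c|\le1$. Direct integration gives
\[
c_k^\circ=\frac{\sin(\pi k/2n)}{\pi k/2}\sum_{b=1}^n\zeta_b\cos\frac{\pi(b-\frac12)k}n,
\]
and hence
\begin{equation}\label{filtercov}
Ec_kc_{k'}=\frac{\phi(k)\phi(k')}{2n}\big[\chi(k-k')+\chi(k+k')\big].
\end{equation}
Here $|\phi|\le1$, $\phi(k)=0$ for $|k|\ge T$, $\chi(2nr)=(-1)^r$, and $\chi=0$ outside $2n\Z$.

Given $\zeta$, let $N$ be an independent stationary Gaussian process whose spectral density, normalized to equal one for standard white noise, is
\[
1-\sigma^2E|\hat c|^2-(1-\sigma^2)|\hat c|^2\ge0 .
\]
Let $X=c*\eps+N$ on $\{1,\dots,T\}$, and let $x$ be the restriction of $c*J$ to this set. Given $(\zeta,J)$,
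\begin{equation}\label{conditional}
X\sim\NN(x,I-\Omega),\qquad\Omega=Exx',\qquad\|\Omega\|_\op\le\sigma^2 .
\end{equation}

It suffices to prove (ii) and (iii) for the law of this $X$. To see this, fix $T$ and $\zeta$, and approximate a filter generating $N$ in $\ell_2$ by a finite filter $e$. Apply the filter $c+k^{-1/2}\sum_{r=1}^ke(\cdot-rM)$ to $\eps$, with $M$ so large that the $k+1$ pieces use disjoint innovations. By the central limit theorem, the output approximates $X$ in law. Its Gaussian part has a nonsingular limiting covariance and is independent of the part due to $J$, which converges weakly. So the approximation holds in total variation, with error at most $1/T$, say. A shift makes the filter causal. Mixing over $\zeta$ defines $Q_T$, and (i) holds.

\step{Step 2: Proof of (iii).}
Let $W_T=\CC_T[\eps]$. Since $\Var\eps_i^2\to\kappa-1$ and $E\eps_i^8=O(T/\lambda)$, Lyapunov's theorem gives the stated limit. Let $D$ be the diagonal operator with entries $\one\{i\le uT\}-u$ for $1\le i\le T$ and zero elsewhere. Let $\mathsf C$ and $\mathsf N$ be the convolution operators generating $c*\eps$ and $N$. Both are contractions. Given $\zeta$, the variable $\sqrt T(\CC_T[X](u)-W_T(u))$ is a quadratic form in independent variables. Its mean is $O(1)$ and its variance is at most
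\[
C\big(\|D\mathsf N\|_\HS^2+\|D\mathsf C-\mathsf CD\|_\HS^2+\|(I-\mathsf C'\mathsf C)D\|_\HS^2\big)
\le CT\Big(\sigma^2+1-|c|^2+\sum_k\frac{|k|}Tc_k^2\Big).
\]
As $|c^\circ|=1$, the last bracket is at most $\sigma^2+3\sum_k\min(1,|k|/T)(c_k^\circ)^2$. We have $E(c_k^\circ)^2\le\min(1/n,n/k^2)$, so the sum has expectation at most $C\beta\log(1/\beta)$. Chebyshev's inequality gives (iii).

\step{Step 3: The conditional covariance of the spike responses.}
Write $x=\mathsf A\zeta$, with $\mathsf A$ depending on $J$, and let $\Theta=\mathsf A\mathsf A'$, so that $E\Theta=\Omega$. By \eqref{filtercov},
\[
\Theta(t,s)=\frac1{2n}\sum_{i,i'}J_iJ_{i'}\phi(t-i)\phi(s-i')\big[\chi(t-s-i+i')+\chi(t+s-i-i')\big].
\]
Only spikes in $(-T,2T]$ matter, and we ignore all others. Each pair of spikes contributes two matrices with entries $O(a^2/T)$. They are supported by the \emph{lines} $\{t-s\equiv i-i'\}$ and $\{t+s\equiv i+i'\}$ modulo $2n$. A line has $O(1)$ points in each row and column, so each such matrix has squared Hilbert--Schmidt norm $O(a^4/T)=O(1/\lambda)$. Distinct lines of the same kind are disjoint, and lines of different kinds meet in $O(1)$ points.

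Let $\Theta^d$ be the sum of the matrices of the first kind with $i=i'$, and let $\Theta^o=\Theta-\Theta^d$. The entries of $E\Theta^o$ are $O(\sigma^2/T)$. From this and the independence of the $J_i$,
\[
\|E\Theta^o\|_\HS=O(\sigma^2),\qquad E\|\Theta^d-E\Theta^d\|_\HS^2=O(pa^4)=O(1).
\]
For $A>1$, let $\mathcal E_1$ be the event that
\begin{itemize}
\item there are at most $4\lambda$ spikes,
\item the sums $i+i'$ of spikes $i\le i'$ are distinct modulo $2n$, and
\item $\|\Theta^d-E\Theta^d\|_\HS\le A$.
\end{itemize}
The second condition fails with probability $O(T^3p^4+T^2p^3+Tp^2)=o(1)$. It implies that the differences $i-i'$, $i\ne i'$, are distinct and nonzero modulo $2n$. On $\mathcal E_1$, each line therefore carries at most two terms of $\Theta^o$, and
\begin{equation}\label{norms}
\|\Theta\|_\HS^2=O(\lambda),\qquad\|\Theta\|_\op=O(\lambda^2a^2/T)=O(\lambda^{3/2}T^{-1/2}).
\end{equation}
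Let $\mathcal E$ be the part of $\mathcal E_1$ on which also $|x|^2\le AT\sigma^2$ and $|x'\Omega x-\tr\Omega\Theta|\le1$. We have $E|x|^2\le T\sigma^2$, and $\Var(x'\Omega x\mid J)\le2\sigma^4\|\Theta\|_\HS^2=o(1)$ on $\mathcal E_1$. Thus $\limsup_TP(\mathcal E^c)\le C/A$.

\step{Step 4: The second moment.}
Let $\mathcal L$ be the average over $(\zeta,J)$ of $\one_{\mathcal E}$ times the density of \eqref{conditional} with respect to $P_T$. Mark an independent copy of $(\zeta,J)$ by a tilde. A Gaussian integration gives, with $\Xi=(I-\Omega^2)^{-1}$,
\[
E_{P_T}\mathcal L^2=E\Big[\one_{\mathcal E}\one_{\tilde{\mathcal E}}(\det\Xi)^{1/2}\exp\Big(x'\Xi\tilde x-\tfrac12x'\Omega\Xi x-\tfrac12\tilde x'\Omega\Xi\tilde x\Big)\Big].
\]
Omitting $\Xi$ in the exponent changes it by $O(AT\sigma^6)=o(1)$, and $\log\det\Xi=\tr\Omega^2+o(1)$. Next replace $x'\Omega x$ by $\tr\Omega\Theta$, do the same for the copy, and enlarge $\mathcal E$ to $\mathcal E_1$. Only $e^{x'\tilde x}$ then depends on the signs. Since $\cosh t\le e^{t^2/2}$, its expectation increases when the signs are replaced by normal variables. With $\mathsf M=\mathsf A'\tilde{\mathsf A}$, the bounds \eqref{norms} give
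\[
E_{\zeta,\tilde\zeta}\,e^{x'\tilde x}\le\det(I-\mathsf M'\mathsf M)^{-1/2}\le\exp\big(\tfrac12\tr\Theta\tilde\Theta+O(\lambda^4/T)\big).
\]
Collecting terms,
\begin{equation}\label{overlap}
E_{P_T}\mathcal L^2\le C\,E\Big[\one_{\mathcal E_1}\one_{\tilde{\mathcal E}_1}\exp\Big(\tfrac12\tr(\Theta-\Omega)(\tilde\Theta-\Omega)\Big)\Big].
\end{equation}

Insert $\Theta-\Omega=(\Theta^d-E\Theta^d)+\Theta^o-E\Theta^o$. The product of the first terms contributes at most $A^2$ to the trace. Products involving $E\Theta^o$ contribute $O(\sigma^2(A+\sqrt\lambda))=o(1)$. Intersections of lines of different kinds contribute $O(\lambda^4a^4/T^2)=o(1)$. What remains is $O(1/\lambda)$ for each pair of spikes of $\tilde J$ whose term in $\tilde\Theta^o$ lies on a line used by $\Theta^o$.

Fix $J$ and reveal $\tilde J$ from left to right. Call a position $k$ \emph{exposed} if a spike at $k$ would form such a pair with itself or with an earlier spike. This is decided before $\tilde J_k$ is revealed. Let $Y$ be the number of exposed positions that carry a spike. On $\mathcal E_1\cap\tilde{\mathcal E}_1$ there are at most $8\lambda Y$ such pairs, so the trace in \eqref{overlap} is at most $A^2+CY+o(1)$. On the same event at most $C\lambda^3$ positions are exposed, because $\Theta^o$ uses $O(\lambda^2)$ lines. The exponential martingale of $Y$ therefore yields
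\[
E\big[\one_{\mathcal E_1}\one_{\tilde{\mathcal E}_1}e^{CY}\big]\le(1+pe^C)^{C\lambda^3}=1+o(1).
\]
So $E_{P_T}\mathcal L^2$ is bounded for each $A$. If $P_T(E_T)\to0$, then
\[
P(X\in E_T)\le P(\mathcal E^c)+\big(P_T(E_T)\,E_{P_T}\mathcal L^2\big)^{1/2}\le C/A+o(1).
\]
Letting $A\to\infty$ proves (ii). \done

\pf{Theorem \ref{th:level}}
We first show that, uniformly over $\PP_T(\kappa)$,
\begin{equation}\label{scale}
P\big(T^{-2}\le\hat\gamma/\gamma\le T^2\big)\ge1-CT^{-1/2}.
\end{equation}
Markov's inequality handles the upper bound. For the lower bound choose $j$ and $1\le i\le\omega_j$ with $s^2:=EX_{j,i}^2\ge\gamma/K$, and put $a=\sum_{t=0}^{T-1}\pm c_{j,i+\omega_jt}$. For random signs, $E|a|^2=Ts^2$ and $E\sum_la_l^4\le3Ts^4$. Some choice of signs thus has
\[
|a|^2-\frac1{6s^2}\sum_la_l^4\ge\frac{Ts^2}2 .
\]
For this choice, $|a|^2\ge Ts^2/2$ and $\sum_la_l^4\le12|a|^4/T$. If $\hat\gamma<\gamma/T^2$, then $\langle a,\eps\rangle^2\le TN_j\hat\gamma\le C|a|^2/T$. By the Berry--Esseen theorem this event has probability $O(T^{-1/2})$, which proves \eqref{scale}.

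On the event in \eqref{scale}, $\HH$ lies in a nonrandom set of at most six admissible floors. It contains the floor $\eta=e^{-m^2/2}T^{2k}$ with $T^{-2}\gamma<T^{2k}\le\gamma$. Apply Theorem \ref{th:approx} with this $\eta$. Since $\|\hat V^{1/2}-V^{1/2}\|_\op\le\|\hat V-V\|_\op^{1/2}$, there is a negative power $e_T$ of $T$ such that, with probability at least $1-e_T$,
\[
t_\alpha(\hat V)\ge t_{\alpha+e_T}(V)-e_T,\qquad\Psi(S)\le\Psi(G)+e_T .
\]
As $e_T=o(1/m)$, rejection then implies $\Psi(G)>\sqrt{(\kappa-1)/2}\;t_{\alpha+e_T}(V)$. By Anderson (1955), the centered Gaussian measure of a symmetric convex set decreases when the covariance matrix increases. In view of \eqref{domination}, the last event has probability at most $\alpha+e_T$. \done

\pf{Theorem \ref{th:power}}
(i) Let $v_{j,i}$ be the variances in \eqref{local}. The log likelihood ratio of the innovations is
\[
\frac1{\kappa-1}\sum_{j,i}\Big[\eps_{j,i}^2\Big(1-\frac1{v_{j,i}}\Big)-\log v_{j,i}\Big]
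=-\frac1{\kappa-1}\sum_j\Delta_j\CC_{N_j}[\eps_j](\tau_j)-\frac{D^2}2+o_P(1)
\]
under the null law. The alternatives are thus contiguous. By Donsker's theorem and Le Cam's third lemma, see van der Vaart (1998, Chapter 6), the processes $\CC_{N_j}[\eps_j]$ converge jointly under \eqref{local} to
\[
\sqrt{\kappa-1}\,\overline B_j(u)-\Delta_j(u\wedge\tau_j-u\tau_j).
\]
By \eqref{scale} and contiguity, Theorem \ref{th:oracle} holds under \eqref{local} for all $\eta\in\HH$ simultaneously. The square root inequality from the previous proof and $p=m^{o(1)}$ show that $t_\alpha(\hat V)$ and $t_\alpha(V_0)$ have the same limit. This gives both power formulas.

The likelihood ratio of the even mixture of $\pm\Delta$ is asymptotically a strictly increasing function of $|\sum_j\Delta_j\CC_{N_j}[\eps_j](\tau_j)|$. The Neyman--Pearson lemma shows that \eqref{bound} cannot be exceeded.

(ii) We always have $A_{j,\nu,r}\le T^C\hat\gamma$. For $\eta\in\HH$, differences of logarithmic energies are therefore at most $Cm^2$, and the right side of \eqref{test} is at most $m^C$. By the ergodic theorem, $\hat\gamma$ has a positive limit, so it suffices to consider a bounded number of nonrandom floors.

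For large $T$, the first block uses only the filter $c=c_j$ and the last block only $\tilde c=\tilde c_j$. Consider the step function equal to $\log|\beta_\nu|^2$ on good bands and to zero elsewhere. It converges in measure to $\log|\hat c|^2$. It is also bounded in $L_2$, because $|\hat c|/|\beta_\nu|\in[1/2,2]$ on half of each good band and $\log|\hat c|\in L_2$ by \eqref{regular}. So it converges in $L_1$. Now use \eqref{good}, the fact that $E|\log A^w|\to0$, and the bound $E|y|\le Cm^2$ on the other bands. For grid points $x_T\to x$ we obtain, in probability,
\begin{align*}
\frac R{\sqrt{N_j}}\big[S_j(1/R,x_T)+S_j(1-1/R,x_T)\big]
&=\frac1{B_j}\sum_{\nu\le x_TB_j}(y_{j,\nu,1}-y_{j,\nu,R})\\
&\longrightarrow\frac1\pi\int_0^{\pi x}\log\frac{|\hat c(\theta)|^2}{|\hat{\tilde c}(\theta)|^2}\,d\theta .
\end{align*}
The limit is nonzero for some $x$. Hence $\Psi_{\rm ssq}(S)$ is at least of order $\sqrt T/R$, which exceeds $m^C$. \done

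\pf{Corollary \ref{co:sharp}}
Let $U_0\subset U$ be finite and $t'>0$. By Theorem \ref{th:hide}(ii), the hypothesis on $\varphi_T$ also holds under $Q_T$. Part (iii) then gives
\[
\liminf_TQ_T(\varphi_T=1)\ge P\Big(\sqrt{\kappa-1}\max_{U_0}|\overline B|>t+t'\Big)-\frac{C|U_0|\beta\log(1/\beta)}{t'^2}.
\]
The size over $\PP_T(\kappa)$ is at least $Q_T(\varphi_T=1)$. Let $\beta\to0$, then $t'\to0$, and finally let $U_0$ increase to a dense subset of $U$.

For the second claim, let $\mathcal L_T$ be the likelihood ratio of the even mixture of $\pm\Delta$, and let $\varphi_T^*=\one\{\mathcal L_T>k\}$ have asymptotic level $\alpha$. The nonnegative variable $(\varphi_T^*-\varphi_T)(\mathcal L_T-k)$ has $P_T$-mean tending to zero, and the limit law of $\mathcal L_T$ has no atom at $k$. Hence $P_T(\varphi_T\ne\varphi_T^*)\to0$. The first claim applies with $U=\{\tau_1\}$ and $t=z_{\alpha/2}\sqrt{2\tau_1(1-\tau_1)}$. \done

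\pf{Corollary \ref{co:free}}
Use the nonrandom floor from the proof of Theorem \ref{th:level}. The $D_r$ are identically distributed, and they are four times the second differences of $u\mapsto S_j(u,1)$, where $S_j(0,1)=0$. By Theorem \ref{th:approx}, their common law is within Prokhorov distance $o(1/m)$ of some $\NN(0,s^2)$, uniformly over $\PP_T(\kappa)$. By a union bound, each of the events
\[
\max_r|D_r|>z_{\alpha/12}\,s+\frac1{2m},\qquad\min_r|D_r|<\frac{\alpha s}5-\frac1{2m}
\]
has probability at most $\alpha/2+o(1)$. If neither occurs and the floor lies in $\HH$, the test does not reject.

Under \eqref{local}, Theorem \ref{th:oracle} and contiguity show that $(D_r)$ converges in law to a fixed Gaussian vector plus $-4\Delta_j$ times the second differences of $u\wedge\tau_j-u\tau_j$. This function has a single kink, so at least one of its three second differences vanishes and at least one does not. The limiting power therefore tends to one as $|\Delta_j|\to\infty$. \done

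\section*{REFERENCES}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Bickel, P. J. and B\"uhlmann, P. (1997). Closure of linear processes. \emph{J. Theoret. Probab.} 10, 445--479.

Bours, M. and Steland, A. (2021). Large-sample approximations and change testing for high-dimensional covariance matrices of multivariate linear time series and factor models. \emph{Scand. J. Statist.} 48, 610--654.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

Casini, A. and Perron, P. (2021). Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.

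Fay, G., Moulines, E. and Soulier, P. (2002). Nonlinear functionals of the periodogram. \emph{J. Time Ser. Anal.} 23, 523--553.

Fay, G. and Soulier, P. (2001). The periodogram of an i.i.d.\ sequence. \emph{Stochastic Process. Appl.} 92, 315--343.

Hannan, E. J. and Nicholls, D. F. (1977). The estimation of the prediction error variance. \emph{J. Amer. Statist. Assoc.} 72, 834--840.

Horv\'ath, L. and Kokoszka, P. (2008). Sample autocovariances of long-memory time series. \emph{Bernoulli} 14, 405--418.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Mallows, C. L. (1967). Linear processes are nearly Gaussian. \emph{J. Appl. Probab.} 4, 313--329.

Mause, N. and Steland, A. (2020). Detecting changes in the second moment structure of high-dimensional sensor-type data in a $K$-sample setting. arXiv:2001.05204.

Mies, F. and Steland, A. (2022). Projection inference for high-dimensional covariance matrices with structured shrinkage targets. arXiv:2211.02368.

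Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. \emph{Bernoulli} 29, 3114--3140.

Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Paparoditis, E. (2009). Testing temporal constancy of the spectral structure of a time series. \emph{Bernoulli} 15, 1190--1221.

Picard, D. (1985). Testing and estimating change-points in time series. \emph{Adv. Appl. Probab.} 17, 841--867.

P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70, 1035--1065.

Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32, 261--358.

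Priestley, M. B. and Subba Rao, T. (1969). A test for non-stationarity of time-series. \emph{J. Roy. Statist. Soc. B} 31, 140--149.

Steland, A. and von Sachs, R. (2017). Large-sample approximations for variance-covariance matrices of high-dimensional time series. \emph{Bernoulli} 23, 2299--2329.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zhai, P. S., Kolar, M. and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.

\endgroup
\end{document}
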